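# Learning Conditional Generators under Unknown Label Noise in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider training a conditional generator on samples whose labels have passed through an unknown confusion matrix $C$. The RCGAN-U architecture of Thekumparampil, Khetan, Lin and Oh does this well in experiments, but has no guarantee. We give a fully polynomial algorithm for all light-tailed class distributions that a projection architecture with fixed features represents at every level of Gaussian smoothing. The only information it needs about the noise is a bound on the norm of $C^{-1}$.

In particular, take $m$ Gaussian classes in $d$ dimensions, with unknown and unequal covariances of polynomially bounded condition number. We learn their noisy-labeled distribution in total variation, in time polynomial in both $d$ and $m$, with no separation assumption. Without labels, this task has statistical query complexity $d^{\Omega(m)}$. Under a linear independence condition that does not require anchor points, we also recover $C$ and every clean class at the parametric rate. If that condition is dropped, recovery can require $m^{\Omega(m)}$ samples.

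The algorithm is adversarial, yet it never searches for a discriminator. Its generator is a diffusion that solves a least squares problem at each step. When the generator fails, that solution is the discriminator that repairs it.

## 1 Introduction

A conditional generator samples a data point given its class. Conditional GANs [2, 3] and conditional diffusion models learn such generators from labeled examples, and in large datasets many labels are wrong. A generator fitted to those labels reproduces their mistakes: asked for one class, it returns a mixture of several.

We work in the noise model used by Thekumparampil, Khetan, Lin and Oh [1]. A clean label $Y\in[m]$ is drawn with probabilities $\pi_y$, and then a point $X\in\mathbb R^d$ is drawn from $P_Y$. The learner sees $X$ and a noisy label $\widetilde Y$, where
$$\Pr(\widetilde Y=j\mid X,\,Y=y)=C_{yj}.$$
Throughout, $C$ is invertible and $\|C^{-1}\|_\infty\le\kappa$.

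For known $C$, it is shown in [1] that matching the noisy distribution matches the clean one up to the factor $\kappa$, and that this persists for projection discriminators. For unknown $C$, the same paper proposes RCGAN-U and finds that it performs almost as well, but proves nothing about it. It closes by asking which distributions are suited to the projection architecture. These observations lead to our question: *can a conditional generator be learned efficiently when nothing is known about the noise except $\kappa$?*

There are three obstacles. First, the classes must be restricted, since otherwise $C=I$ explains any data. Second, a search over $C$ takes time exponential in $m$. Third, the samples carrying any one noisy label form a mixture of $m$ components. Even for Gaussians with polynomially bounded condition number, learning such a mixture has statistical query complexity $d^{\Omega(m)}$ when $d\ge \mathrm{poly}(m)$ [4], and is hard under lattice assumptions [5]. An efficient algorithm must therefore use the linear relations among the noisy classes without knowing their coefficients.

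**Our contributions.** We give two algorithms for classes that have projection form at every noise level (Assumption 1).

The first, CertGAN (Section 2), learns the noisy-labeled distribution in total variation in fully polynomial time (Theorem 1). The classes may overlap arbitrarily and may have arbitrarily small weights, and $C$ need not be diagonally dominant.

The second, CertGAN-U (Section 4), uses the output of the first to reduce the recovery of $C$ to one linear system and one eigendecomposition. Under a linear independence condition, it returns $C$, the clean conditional generators, and a nearly Bayes-optimal rule for correcting labels (Theorem 2).

Gaussian classes with unequal covariances are a special case (Theorem 3). To our knowledge, no earlier algorithm for this case was polynomial in the number of classes. Finally, we show that the independence condition cannot simply be removed (Theorem 4).

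**Related work.** Passing generated samples through the noise channel goes back to AmbientGAN [6]. It was developed for label noise in [1, 7], and for diffusion models in [8]. None of these works bounds the running time. When $C$ is known, the de-biasing of [9] gives unbiased estimates of all clean expectations, which is enough for Gaussian classes.

An unknown $C$ is usually identified through anchor points [10], irreducibility [11], or sufficiently scattered posteriors [12]. De Juan et al. [13] prove finite-sample bounds, with a bias governed by the purity of the anchor regions and by the excess risk of a learned classifier. Kanamori et al. [15] use independence between coordinates. The closest statistical result is that of Zhang, Tian and Li [14]. They prove identifiability and asymptotic normality in an exponential tilting model, with a base distribution more general than ours. They compute their estimator by EM, with a guarantee of local convergence only. EM was also used for Gaussian classes in [16].

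Ignoring the labels, Gaussian mixtures can be learned in polynomial time for constant $m$ [17, 18], and for smoothed instances with $d=\Omega(m^2)$ [19]. List-decodable estimation [20] extracts a Gaussian that forms a fraction $\theta$ of a noisy class in time $d^{\mathrm{poly}(1/\theta)}$. In our setting $\theta$ can be of order $1/m$.

Our proofs borrow several ideas.

- The generator follows the stochastic localization path [21]. Its discretization error is bounded through the I-MMSE identity [22], as in [23].
- The linear recursion, and the propagation of errors in $L^1$, come from observable operator models [24, 25].
- Golowich, Liu and Shetty [26] re-solve a program over the whole prefix at each step, and bound the number of repairs by an elliptical potential; see also [27]. Those algorithms repair the model by querying the target. We have no queries, and Lemma 3 supplies the repairs from ordinary samples.
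- Section 4 combines denoising score matching [28], instrumental regression [29], and simultaneous diagonalization [30].

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. We write $e_j$ for a standard basis vector, $\Delta_m$ for the probability simplex, and $C_y$ for row $y$ of $C$, viewed as a column.

The letter $G$, with or without a subscript, denotes an independent standard Gaussian vector. Let $X_\sigma=X+\sigma G$, and let $p_{y,\sigma}$ be its density given $Y=y$. The vectors $\eta(u)$ and $\widetilde\eta(u)=C^\top\eta(u)$ are the laws of $Y$ and $\widetilde Y$ given $X_\sigma=u$.

Running times count real arithmetic operations, elementary functions, Gaussian draws and feature evaluations. Standard matrix decompositions have polynomial cost. All bounds appearing in the assumptions are known to the learner.

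## 2 Our first algorithm: CertGAN

CertGAN learns the law of $(X_\sigma,\widetilde Y)$ without estimating $C$. It is given a feature map $\psi_\sigma:\mathbb R^d\to\mathbb R^k$ for each noise level, and an accuracy $\epsilon$. Its parameters $T,M,B,K,\alpha$ are set in Appendices A and B.

**Pre-processing:** Put $S=\sigma^{-2}$ and $h=S/T$. Turn each real sample into a path
$$\xi_t=hX+\sqrt h\,G_t,\qquad z_t=\xi_1+\dots+\xi_t,\qquad t=1,\dots,T,$$
with $z_0=0$. Then $z_t/(th)$ is a copy of $X_{\sigma_t}$, where $\sigma_t=(th)^{-1/2}$ and $\sigma_T=\sigma$.

Let $\mathbb P$ be the law of the path, and let $\nu$ be the law of independent $N(0,hI)$ increments. Let $L_t$ be the density of the prefix $\xi_{\le t}$ with respect to $\nu$. Call a prefix *tame* if $\|z_s\|\le M$ and $\|\xi_s\|\le h^{1/3}$ for all $s\le t$.

Write $\psi^{(t)}$ and $\nabla\psi^{(t)}$ for the value and the Jacobian of $\psi_{\sigma_t}$ at $z_t/(th)$, with $\psi^{(0)}=0$. Define
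$$\chi_t=\big(1,\ z_t,\ \|z_t\|^2,\ \|z_{t-1}\|^2,\ \psi^{(t)},\ \nabla\psi^{(t)},\ \psi^{(t-1)}\big),\qquad \varphi_t=\chi_t^{\otimes 9}.$$
The unknown quantity that we track is
$$w_t=L_t\;\mathbb E\big[(e_{\widetilde Y},X)\mid \xi_{\le t}\big]\in\mathbb R^{m+d}.$$
Let $a_t$ be its first $m$ coordinates, and set
$$g_0=(e_1,\ w_0),\qquad g_t=(\varphi_t\otimes a_{t-1},\ w_t)\quad(t\ge1). \tag{1}$$
These vectors lie in $\mathbb R^N$, where $N=\mathrm{poly}(d,m,k)$ does not depend on $T$. For any candidate sequence $\hat w_0,\dots,\hat w_t$, define $\hat a_s$ and $\hat g_s$ by the same formulas.

**Generator:** The trainable parameters are positive definite $N\times N$ matrices $\Lambda_0,\dots,\Lambda_T$, initially $\alpha^2I$. At times $t=0,\dots,T$, holding the prefix $\xi_{\le t}$, the generator does the following.

1. If the prefix is not tame, it stops.
2. It solves the least squares problem
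$$\mathrm{val}_t=\min_{\hat w_0,\dots,\hat w_t}\ \sum_{s=0}^tQ_s^{-2}\,\hat g_s^\top\Lambda_s^{-1}\hat g_s. \tag{2}$$
If $\mathrm{val}_t>K^2$, it stops, and we say that it *fails*.
3. Otherwise the prefix is *live*. Let $(\hat\eta_t,\hat x_t)$ be the Euclidean projection of $\hat w_t/\langle\mathbf 1,\hat a_t\rangle$ onto $\mathcal K=\Delta_m\times\{x:\|x\|\le B\}$. If the denominator is not positive, use a fixed point of $\mathcal K$. If $t<T$, draw $\xi_{t+1}\sim N(h\hat x_t,hI)$.

After stopping, the generator completes the path with $\hat x_t=0$ and uniform $\hat\eta_t$. It outputs $z_T/S$ and a label drawn from $\hat\eta_T$.

Let $\mathbb Q$ be the law of the generated path. The weights in (2) are its prefix densities with respect to $\nu$:
$$Q_s=\prod_{i=1}^{s}\exp\big(\langle\hat x_{i-1},\xi_i\rangle-h\|\hat x_{i-1}\|^2/2\big).$$

**D-step:** A run that fails at time $t$ produces a *certificate* from the minimizer of (2):
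$$c_s=\frac{\Lambda_s^{-1/2}\hat g_s}{Q_s\sqrt{\mathrm{val}_t}}\quad(s\le t),\qquad c_s=0\quad(s>t).$$
A run that does not fail has $c_s=0$ for all $s$.

The discriminator $D_s(\xi_{\le s})\in\mathbb R^N$ is the mean of $c_s$ over a run whose first $s$ increments are forced to equal $\xi_{\le s}$. It has norm at most one, and it vanishes on prefixes that are not tame. Using fresh samples, form an empirical average $\hat\Phi_s$ estimating
$$\Phi_s=\int g_sD_s^\top\,d\nu=\mathbb E\begin{bmatrix}\big(\varphi_s(\xi')\otimes e_{\widetilde Y}\big)\,D_s(\xi')^\top\\[2pt] (e_{\widetilde Y},X)\,D_s(\xi_{\le s})^\top\end{bmatrix}. \tag{3}$$
Here $\xi_{\le s}$ is a real prefix, and $\xi'$ is that prefix with its last increment replaced by an independent $N(0,hI)$ vector. For $s=0$, the upper block is $e_1D_0^\top$. In the empirical average, each value of $D_s$ is replaced by the vector $c_s$ from one forced run, so the estimate is unbiased.

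**G-step:** Replace $\Lambda_s$ by $\Lambda_s+\hat\Phi_s\hat\Phi_s^\top$ for every $s$.

Before each D-step, estimate $\mathbb Q(\text{fail})$ by simulation. Training ends when the estimate is at most $2\epsilon$.

**Theoretical motivation for CertGAN.** For the classes we consider, $g_t$ lies very close to a fixed unknown subspace. So do the columns of $\Phi_t$, since they are integrals of $g_t$. The ellipsoid defined by $\Lambda_t$ therefore stays close to that subspace, and a small value in (2) certifies the generator's prediction.

If the value is large, the minimizer exhibits a direction in which the true $g_s$ leaves the ellipsoid. The minimizer depends on increments after time $s$, and real increments would leak information about the label. We therefore let the generator supply them. Because (2) is weighted by the generator's own density, this substitution introduces no error.

## 3 Theoretical Analysis of CertGAN

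The projection architecture [3] takes an inner product between a class embedding and a shared feature vector. We ask that it represent the classes at every noise level.

**Assumption 1.** There are a constant $c_\star$, a number $R\ge1$, and known continuously differentiable maps $\psi_\sigma:\mathbb R^d\to\mathbb R^k$ such that, for all $y$ and all $\sigma>0$:

- $p_{y,\sigma}(u)\propto\exp\langle V_{y,\sigma},\psi_\sigma(u)\rangle$ for an unknown $V_{y,\sigma}\in\mathbb R^k$;
- $\mathbb E[\exp(\|X\|^2/R^2)\mid Y=y]\le2$;
- $\|V_{y,\sigma}\|$, $\|\psi_\sigma(u)\|$ and $\|\nabla\psi_\sigma(u)\|_F$ are at most $(R+\sigma+\sigma^{-1}+\|u\|)^{c_\star}$ for all $u$.

The first condition describes a conditional diffusion model with a linear class head on fixed features. The log-ratio of two such labeled densities is a projection discriminator plus a bias for each class. The degrees of all polynomials below depend only on $c_\star$.

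**Remark 1.** Gaussian classes $N(\mu_y,\Sigma_y)$ with $\|\mu_y\|\le R_0$ and $\Sigma_y\preceq R_0^2I$, where $R_0\ge1$, satisfy Assumption 1. Take $\psi_\sigma(u)=\big((u_i)_i,(u_iu_j)_{i\le j}\big)$, $R=4R_0\sqrt d$ and $c_\star=3$. The covariances may be singular, as they are for a linear generator with a low-dimensional latent vector.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\sigma,\epsilon\in(0,1]$. With $\mathrm{poly}(d,m,k,R,\kappa,1/\sigma,1/\epsilon)$ samples and time, CertGAN returns the following with probability at least $1-\epsilon$:*

1. *a generator whose output is within $\epsilon$ of $(X_\sigma,\widetilde Y)$ in total variation;*
2. *a randomized predictor $H:\mathbb R^d\to\Delta_m$ with $\mathbb E\|H(X_\sigma)-\widetilde\eta(X_\sigma)\|_1\le\epsilon$.*

*Both run in polynomial time.*

The proof is in Appendix B. The channel enters only through $\kappa$, the same quantity that governs the known-noise bounds of [1]. The theorem assumes nothing about the relative positions of the classes, and it holds even when $C$ is not identifiable.

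## 4 Our second algorithm: CertGAN-U

To unmix the classes, we need them to be linearly independent in a quantitative sense.

**Assumption 2.** At the noise level $\sigma$, there is $\lambda\in(0,1]$ such that $\min_y\pi_y\ge\lambda$ and
$$\int\Big\|\sum_yp_{y,\sigma}(u)\,\nabla\psi_\sigma(u)^\top v_y\Big\|\,du\ \ge\ \lambda\max_y\|v_y\|\qquad\text{for all }v_1,\dots,v_m\in\mathbb R^k.$$

This is a first-order identifiability condition of the kind used for finite mixtures [31]. Examples are given in Remark 2.

**Pre-processing:** Run CertGAN to obtain $H$.

**Linear step:** Write $\Psi=\nabla\psi_\sigma(X_\sigma)\in\mathbb R^{k\times d}$ and $H=H(X_\sigma)$. From fresh samples, estimate
$$\Theta=\mathbb E\big[\Psi\Psi^\top\otimes He_{\widetilde Y}^\top\big],\qquad \Xi=\sigma^{-2}\,\mathbb E\big[\Psi(X-X_\sigma)\otimes He_{\widetilde Y}^\top\big].$$
Split $\hat\Theta^{-1}\hat\Xi$ into $m\times m$ blocks $\hat W_1,\dots,\hat W_k$.

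**Spectral step:** Draw $\omega\sim N(0,I_k)$. The rows of $\hat C$ are the left eigenvectors of $\sum_l\omega_l\hat W_l$, each scaled to sum to one.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with $\sigma\le1$, and let $\epsilon\in(0,1]$. With probability at least $0.9$, the following hold after a permutation of the classes.*

1. *With $\mathrm{poly}(d,m,k,R,\kappa,1/\sigma,1/\lambda)/\epsilon^2$ samples and time, CertGAN-U returns $\hat C$ with $\|\hat C-C\|_\infty\le\epsilon$.*
2. *With samples and time polynomial in the same parameters and $1/\epsilon$, one obtains, for every $y$, a generator within $\epsilon$ of $p_{y,\sigma}$ in total variation. One also obtains a rule for predicting $Y$ from $(X_\sigma,\widetilde Y)$ whose error is within $\epsilon$ of the Bayes error.*

The proof is in Appendix C. Suppose each diagonal entry of $C$ exceeds the other entries of its row by more than $\epsilon$. Then the largest entry in each row of $\hat C$ names the class, which removes the permutation error observed in [1].

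## 5 Gaussian classes

For Gaussians, the smoothing can be removed and the clean classes can be returned as Gaussians. Let $p_y$ be the density of $P_y=N(\mu_y,\Sigma_y)$. For an affine function $\ell$, let $\|\ell\|$ be the Euclidean norm of its coefficients. The independence condition takes the form
$$\int\Big|\sum_y\ell_y(x)\,p_y(x)\Big|\,dx\ \ge\ \lambda\max_y\|\ell_y\|\qquad\text{for all affine }\ell_1,\dots,\ell_m. \tag{4}$$

**Theorem 3.** *Suppose $\|\mu_y\|\le R_0$ and $R_0^{-2}I\preceq\Sigma_y\preceq R_0^2I$ for all $y$, and let $\epsilon\in(0,1]$.*

1. *With $\mathrm{poly}(d,m,R_0,\kappa,1/\epsilon)$ samples and time, one can learn, with probability at least $1-\epsilon$, a generator within $\epsilon$ of $(X,\widetilde Y)$ in total variation.*
2. *Suppose also that (4) holds and $\min_y\pi_y\ge\lambda$. With $\mathrm{poly}(d,m,R_0,\kappa,1/\lambda)/\epsilon^2$ samples and time, one can find, with probability at least $0.8$, estimates that satisfy, after a permutation of the classes,*
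$$\|\hat C-C\|_\infty\le\epsilon,\qquad \|\hat\pi-\pi\|_1\le\epsilon,\qquad \max_y\,d_{\rm TV}\big(N(\hat\mu_y,\hat\Sigma_y),P_y\big)\le\epsilon.$$

The proof is in Appendix D. Part 1 learns the law of $X$, which is the task shown to be hard without labels in [4, 5]. Thus one noisy label per sample, from an unknown channel, removes that computational barrier.

Condition (4) holds for well-separated classes, and it can also hold for nearly identical ones. The following examples are verified in Appendix E.

**Remark 2.** In the setting of Theorem 3:

1. If the Gaussians are pairwise distinct, then (4) holds for some $\lambda>0$.
2. Suppose there are sets $\Omega_y$ with $P_y(\Omega_y)\ge\theta$ and $P_{y'}(\Omega_y)\le\theta^4/(100mR_0^3)^2$ for $y'\ne y$. Then (4) holds with $\lambda=\theta^2/(50R_0^2)$. The sets need not be known.
3. If $d=m$ and $P_y=N(\delta e_y,I)$ with $0<\delta\le1$, then (4) holds with $\lambda=\Omega(\delta^6/m^2)$.

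When $C$ is known, no condition like (4) is needed. When it is unknown, the condition cannot be dropped, even if most labels are correct.

**Theorem 4.** *Let $q\ge1$ and $m=4q+3$. There are two instances with $d=1$, unit variances and distinct means in $[-1,4]$, both satisfying $\pi_y\ge1/(5m)$, $C_{yy}\ge2/3$ and $\|C^{-1}\|_\infty\le2$, such that:*

- *their laws of $(X,\widetilde Y)$ are within $1/\sqrt{(2q+1)!}$ in total variation;*
- *under every matching of their classes, some pair of matched means differs by at least $1$.*

*Consequently, estimating all means to accuracy $1/3$ with probability $2/3$, even up to permutation, requires $m^{\Omega(m)}$ samples.*

The proof, in Appendix F, is in the spirit of the lower bound for unlabeled mixtures in [17].

## 6 Conclusion

For classes in projection form, a conditional generator can be learned under unknown label noise in fully polynomial time. The noisy distribution can always be learned, and the clean one can be recovered when the classes are quantitatively independent. In this setting, the empirical finding of [1] that $C$ need not be known becomes a theorem.

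The result has limits. It concerns a new algorithm, and says nothing about gradient training of RCGAN-U. The polynomials have large degree, the features are fixed in advance, and the Gaussian bounds are polynomial in the condition number. Theorem 4 shows that Assumption 2 cannot be dropped, but not that it is necessary for each individual instance.

# Appendix

## A Notations and Lemmas

### A.1 Additional Notation

In Appendices A and B, "poly" denotes a polynomial in $d,m,k,R,\kappa,1/\sigma,1/\epsilon$ that **does not depend on $T$**. Set
$$M=\frac{SR+\sqrt{dS}}{\sqrt\epsilon},\qquad B=2R^4\big((M+1)^2+S+1\big),\qquad K=\frac{2\sqrt{N(T+1)}}{\epsilon},$$
$$\zeta=(2B)^9h^3,\qquad \alpha=\zeta/\Gamma,$$
where $\Gamma$ is given by Lemma 1. We choose $T$ last, and always large enough that $T\zeta\le1/2$. This implies $2Bh^{1/3}\le1$ and $(1+\zeta)^T\le2$.

Define
$$F_y(z,s)=\log\mathbb E\big[\exp(\langle X,z\rangle-s\|X\|^2/2)\mid Y=y\big].$$
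Given $Y=y$, the prefix $\xi_{\le t}$ has density $L_{y,t}=\exp F_y(z_t,th)$ with respect to $\nu$. The conditional mean of $X$ given this prefix and $Y=y$ is $\bar x_{y,t}=\nabla_zF_y(z_t,th)$. Put $\rho_{y,t}=L_{y,t}/L_{y,t-1}$. Then
$$L_t=\sum_y\pi_yL_{y,t},\qquad w_t=\sum_y\pi_yL_{y,t}\,(C_y,\bar x_{y,t}),\qquad (C^{-\top}a_t)_y=\pi_yL_{y,t}. \tag{5}$$

### A.2 Supporting Lemmas

The matrices in the first lemma are unknown to the algorithm and appear only in the analysis.

**Lemma 1 (A linear relation).** *There are matrices $A_0,\dots,A_T$, not depending on the path, and functions $\bar\rho_{y,t}$ of $\xi_{\le t}$, such that for all $t\ge1$ and $a\in\mathbb R^m$,*
$$A_t(\varphi_t\otimes a)=\sum_y(C^{-\top}a)_y\,\bar\rho_{y,t}\,(C_y,\bar x_{y,t}). \tag{6}$$
*Let $\mathcal R_t=[-A_t,\ I]$. On tame prefixes,*
$$\|\bar x_{y,t}\|\le B,\qquad |\bar\rho_{y,t}-\rho_{y,t}|\le\zeta\rho_{y,t}\ \ (t\ge1),\qquad \|\mathcal R_tg_t\|\le2B\zeta L_t. \tag{7}$$
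*Moreover, a known number $\Gamma\le(\mathrm{poly}\cdot T)^{O(1)}$ bounds every $\|\mathcal R_t\|$, and bounds $1+2B+\|\varphi_t\|$ on tame prefixes.*

*Proof.* The function $F_y$ is jointly convex. For $s\ge-R^{-2}$,
$$\langle X,z\rangle-s\|X\|^2/2\le\|X\|^2/R^2+R^2\|z\|^2/2,$$
so $F_y\le\log2+R^2\|z\|^2/2$. Jensen's inequality gives $\mathbb E[\|X\|^2\mid Y=y]\le R^2$ and $F_y\ge-R\|z\|-|s|R^2/2$.

Hence $|F_y|\le B/(2R^2)$ within distance $R^{-2}$ of the convex set $\{\|z\|\le M,\ 0\le s\le S\}$. By convexity, $\|\nabla F_y\|\le B$ on that set. On tame prefixes, it follows that $\|\bar x_{y,t}\|\le B$ and
$$|\log\rho_{y,t}|\le B(\|\xi_t\|+h)\le2Bh^{1/3}\le1.$$

Set $\bar\rho_{y,t}=\sum_{i=0}^8(\log\rho_{y,t})^i/i!$. By Taylor's theorem, its relative error is at most $(e^2/9!)(2Bh^{1/3})^9\le\zeta$.

Next, expand the square in the Gaussian convolution. With $s=th>0$, this gives
$$p_{y,\sigma_t}(u)=(s/2\pi)^{d/2}\exp\big(F_y(su,s)-s\|u\|^2/2\big).$$
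Assumption 1 therefore yields
$$F_y(z,s)=F_y(0,s)+\frac{\|z\|^2}{2s}+\big\langle V_{y,\sigma_t},\ \psi_{\sigma_t}(z/s)-\psi_{\sigma_t}(0)\big\rangle.$$
Also $F_y(0,0)=0$. So $\log\rho_{y,t}$ and $\bar x_{y,t}$ are linear in $\chi_t$.

The right side of (6) is thus linear in $a$, and is a polynomial of degree at most $9$ in $\chi_t$. Since $\chi_t$ has a constant coordinate, this defines $A_t$. We have $\sigma\le\sigma_t\le h^{-1/2}$, and $\|z_t/(th)\|\le M/h$ on tame prefixes. The growth bounds in Assumption 1 then bound the coefficients of $A_t$, and $\|\varphi_t\|$, by $(\mathrm{poly}\cdot T)^{O(1)}$.

Take $A_0=w_0e_1^\top$, so that $\mathcal R_0g_0=0$. For $t\ge1$, equations (5) and (6) give
$$\mathcal R_tg_t=\sum_y\pi_yL_{y,t-1}(\rho_{y,t}-\bar\rho_{y,t})\,(C_y,\bar x_{y,t}).$$
On tame prefixes, its norm is at most $2B\zeta L_t$. ∎

**Lemma 2 (Live predictions are accurate).** *Suppose $\|\mathcal R_s\Lambda_s^{1/2}\|\le\tau$ for all $s$. Let $\hat w_t$ be the last component of the minimizer of (2) at time $t$. Then, for every $t$,*
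$$\int_{\xi_{\le t}\ \mathrm{live}}\|\hat w_t-w_t\|\,d\nu\ \le\ 5B\kappa m^{3/2}\,T\,(K\tau+2B\zeta).$$

*Proof.* Fix a live prefix $\xi_{\le t}$ and its minimizer $\hat w_0,\dots,\hat w_t$. Since $\mathrm{val}_t\le K^2$, we have $\|\Lambda_s^{-1/2}\hat g_s\|\le KQ_s$ for all $s\le t$. By (7), the vector $r_s=\mathcal R_s(\hat g_s-g_s)$ satisfies
$$\|r_s\|\le\beta_s:=K\tau Q_s+2B\zeta L_s.$$
Although $r_s$ depends on all of $\xi_{\le t}$, the bound $\beta_s$ depends only on $\xi_{\le s}$. Its integral is $K\tau+2B\zeta$.

Let $\delta_s=C^{-\top}(\hat a_s-a_s)$. We have $\hat w_0-w_0=r_0$. For $s\ge1$, equation (6) gives
$$\hat w_s-w_s=r_s+\sum_y\delta_{s-1,y}\,\bar\rho_{y,s}\,(C_y,\bar x_{y,s}). \tag{8}$$
Apply $C^{-\top}$ to the first $m$ coordinates. We have $C^{-\top}C_y=e_y$ and $\|C^{-\top}v\|_1\le\kappa\sqrt m\,\|v\|$. Hence $|\delta_{0,y}|\le\kappa\sqrt m\,\beta_0$ and
$$|\delta_{s,y}|\le(1+\zeta)\,\rho_{y,s}\,|\delta_{s-1,y}|+\kappa\sqrt m\,\beta_s.$$
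Unroll this recursion and insert it into (8) at $s=t$. Using $(1+\zeta)^T\le2$, we obtain
$$\|\hat w_t-w_t\|\le\beta_t+4B\kappa\sqrt m\,\sum_y\sum_{s<t}\beta_s\,\frac{L_{y,t}}{L_{y,s}}.$$

Integrate the right side over all prefixes, live or not. For fixed $\xi_{\le s}$, the ratio $L_{y,t}/L_{y,s}$ is a probability density in the remaining increments. The integral is therefore at most $(1+4B\kappa m^{3/2}T)(K\tau+2B\zeta)$. ∎

**Lemma 3 (Failure gives a new direction).** *If $\mathbb Q(\mathrm{fail})\ge\epsilon$, then $\sum_s\|\Lambda_s^{-1/2}\Phi_s\|_F^2\ge4$.*

*Proof.* Consider a run that fails at time $t$. The sequences $(\hat g_0,\dots,\hat g_t)$ of the form (1) make up an affine space, which contains the true sequence $(g_0,\dots,g_t)$. The minimizer of (2) is the point of least norm in this space. It is therefore orthogonal to $g-\hat g$ in the inner product of (2), that is,
$$\sum_{s\le t}Q_s^{-2}\,\hat g_s^\top\Lambda_s^{-1}g_s=\mathrm{val}_t.$$
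By the definition of the certificate,
$$\sum_sQ_s^{-1}\langle c_s,\Lambda_s^{-1/2}g_s\rangle=\sqrt{\mathrm{val}_t}>K.$$
On a run that does not fail, the left side is zero.

Take the expectation under $\mathbb Q$, conditioning term $s$ on $\xi_{\le s}$. This replaces $c_s$ by $D_s$, and the density of the prefix cancels the factor $Q_s^{-1}$. Thus
$$K\epsilon\le\sum_s\int\langle D_s,\Lambda_s^{-1/2}g_s\rangle\,d\nu=\sum_s\operatorname{tr}\big(\Lambda_s^{-1/2}\Phi_s\big)\le\sqrt{N(T+1)}\,\Big(\sum_s\|\Lambda_s^{-1/2}\Phi_s\|_F^2\Big)^{1/2}.$$
The claim follows from the choice of $K$. ∎

## B Proof of Theorem 1

We prove both bounds with $17\epsilon$ in place of $\epsilon$. Rescaling $\epsilon$ then gives the theorem.

### B.1 Training ends after polynomially many rounds

Let $J$ be the least positive integer such that
$$2^J>(1+J\Gamma^2/\alpha^2)^{N(T+1)}.$$
Then $J=O(NT\log(NT\Gamma/\alpha))\le\mathrm{poly}\cdot T\log T$.

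Call a round *accurate* if its estimate of $\mathbb Q(\text{fail})$ is within $\epsilon$ of the truth and
$$\sum_s\|\hat\Phi_s-\Phi_s\|_F^2\le\alpha^2.$$
Each sampled matrix in (3) has expected squared Frobenius norm at most $\Gamma^2+1+R^2$. By Chebyshev's inequality, $(\mathrm{poly}\cdot T)^{O(1)}$ fresh samples and runs make a round accurate with probability at least $1-\epsilon/J$, whatever happened before. So, with probability at least $1-\epsilon$, all rounds among the first $J$ are accurate. Assume that this event occurs.

If a G-step takes place, then $\mathbb Q(\text{fail})\ge\epsilon$. Since $\Lambda_s\succeq\alpha^2I$, Lemma 3 and the triangle inequality give $\sum_s\|\Lambda_s^{-1/2}\hat\Phi_s\|_F^2\ge1$. The G-step therefore multiplies $\prod_s\det\Lambda_s$ by
$$\prod_s\det\big(I+\Lambda_s^{-1/2}\hat\Phi_s\hat\Phi_s^\top\Lambda_s^{-1/2}\big)\ \ge\ 1+\sum_s\|\Lambda_s^{-1/2}\hat\Phi_s\|_F^2\ \ge\ 2.$$

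On the other hand, $\|\Phi_s\|_F\le\int_{\rm tame}\|g_s\|\,d\nu\le\Gamma-1$, so $\|\hat\Phi_s\|_F\le\Gamma$. After $j$ steps, $\Lambda_s\preceq(\alpha^2+j\Gamma^2)I$. By the definition of $J$, fewer than $J$ G-steps take place. When training ends, $\mathbb Q(\text{fail})\le3\epsilon$.

### B.2 The final predictions are accurate

In every round, (7) gives $\|\mathcal R_s\Phi_s\|\le2B\zeta$. Hence $\|\mathcal R_s\hat\Phi_s\|\le2B\zeta+\Gamma\alpha\le3B\zeta$, and at the end of training
$$\|\mathcal R_s\Lambda_s\mathcal R_s^\top\|\le\alpha^2\Gamma^2+9JB^2\zeta^2\le16JB^2\zeta^2.$$
Apply Lemma 2 with $\tau=4B\zeta\sqrt J$. We have $K\le\mathrm{poly}\cdot T^{1/2}$ and $\zeta\le\mathrm{poly}\cdot T^{-3}$, so
$$\int_{\rm live}\|\hat w_t-w_t\|\,d\nu\ \le\ \mathrm{poly}\cdot T\cdot T^{1/2}\cdot(T\log T)^{1/2}\cdot T^{-3}\ \le\ \mathrm{poly}\cdot T^{-1/2}.$$

Write $w_t/L_t=(\widetilde\eta_t,\bar x_t)$ and $\hat L_t=\langle\mathbf 1,\hat a_t\rangle$. On a live prefix, $w_t/L_t\in\mathcal K$ and $|\hat L_t-L_t|\le\sqrt m\,\|\hat w_t-w_t\|$. Every point of $\mathcal K$ has norm at most $2B$. There are two cases.

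- If $\hat L_t\ge L_t/2$, then $\|\hat w_t/\hat L_t-w_t/L_t\|\le2(1+2B\sqrt m)\|\hat w_t-w_t\|/L_t$. Projection onto $\mathcal K$ does not increase this distance.
- If $\hat L_t<L_t/2$, then $\|\hat w_t-w_t\|/L_t\ge1/(2\sqrt m)$, while $\mathcal K$ has diameter at most $4B$.

In both cases, the prediction error is at most $8B\sqrt m\,\|\hat w_t-w_t\|/L_t$. Therefore, for every $t$,
$$\mathbb E_{\mathbb P}\Big[\mathbf 1\{\xi_{\le t}\text{ live}\}\,\big\|(\hat\eta_t,\hat x_t)-(\widetilde\eta_t,\bar x_t)\big\|\Big]\le\mathrm{poly}\cdot T^{-1/2}. \tag{9}$$

### B.3 The generated path is close to the real path

Let $x'_t=\hat x_t$ on live prefixes, and $x'_t=\bar x_t$ elsewhere. Let $\mathbb Q'$ be the path law with transitions $N(hx'_t,hI)$. It agrees with $\mathbb Q$ until the generator stops.

Let $\mathrm{mmse}(s)=\mathbb E\|X-\mathbb E[X\mid\sqrt sX+G]\|^2$. This function is nonincreasing and at most $R^2$. The I-MMSE identity [22] states that, for $X$ with finite second moment,
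$$I(X;\sqrt SX+G)=\frac12\int_0^S\mathrm{mmse}(s)\,ds.$$
Since $z_t$ is a sufficient statistic of $\xi_{\le t}$ for $X$,
$$\begin{aligned}
d_{\rm KL}(\mathbb P\,\|\,\mathbb Q')&=\mathbb E\,d_{\rm KL}\big(\mathbb P(\cdot\mid X)\,\|\,\mathbb Q'\big)-I(X;z_T)\\
&=\frac h2\sum_{t=0}^{T-1}\Big(\mathrm{mmse}(th)+\mathbb E_{\mathbb P}\|\bar x_t-x'_t\|^2\Big)-\frac12\int_0^S\mathrm{mmse}(s)\,ds\\
&\le hR^2/2+\mathrm{poly}\cdot T^{-1/2}.
\end{aligned}$$
The last step uses the monotonicity of mmse, the bound (9), and $\|\bar x_t-x'_t\|\le2B$.

A real path is usually tame. By the inequalities of Markov and Doob, each of the events
$$\|X\|>R/\sqrt\epsilon,\qquad \max_t\Big\|\sqrt h\sum_{s\le t}G_s\Big\|>\sqrt{dS/\epsilon}$$
has probability at most $\epsilon$. Outside these events, $\max_t\|z_t\|\le M$. Also $\mathbb E\|\xi_t\|^{12}\le\mathrm{poly}\cdot h^6$. So some increment exceeds $h^{1/3}$ in norm with probability at most $\mathrm{poly}\cdot Th^2\le\mathrm{poly}/T$.

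Now take $T$ to be a sufficiently large polynomial. Then $T\zeta\le1/2$, and the following hold:

- $d_{\rm TV}(\mathbb P,\mathbb Q')\le\epsilon$, by Pinsker's inequality;
- $\mathbb P(\text{not tame})\le3\epsilon$;
- the right side of (9) is at most $\epsilon/\sqrt m$.

Under $\mathbb Q'$, failure has probability at most $3\epsilon$, and the path is not tame with probability at most $4\epsilon$. So the generator stops with probability at most $7\epsilon$ under $\mathbb Q'$, and at most $8\epsilon$ under $\mathbb P$. It follows that
$$d_{\rm TV}(\mathbb P,\mathbb Q)\le8\epsilon,\qquad \mathbb E_{\mathbb P}\|\hat\eta_T-\widetilde\eta_T\|_1\le17\epsilon.$$
Under $\mathbb P$, we have $z_T/S=X_\sigma$ and $\widetilde\eta_T=\widetilde\eta(X_\sigma)$. The output of the generator is therefore within $8\epsilon+17\epsilon/2\le17\epsilon$ of $(X_\sigma,\widetilde Y)$.

Finally, given $X_\sigma=u$, the real increments are distributed as $hu+\sqrt h\,(G_t-T^{-1}\sum_sG_s)$. Define $H(u)$ by drawing such a path and returning its $\hat\eta_T$. Then $\mathbb E\|H(X_\sigma)-\widetilde\eta(X_\sigma)\|_1\le17\epsilon$. ∎

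## C Proof of Theorem 2

In this appendix, "poly" denotes a polynomial in $d,m,k,R,\kappa,1/\sigma,1/\lambda$ that does not depend on $\epsilon$. Write $V_y=V_{y,\sigma}$. By Assumption 1, all moments of $X$, $\psi_\sigma(X_\sigma)$ and $\Psi$ of a fixed order are at most poly in every class. Run CertGAN with accuracy $\epsilon_0\le0.01$, chosen below, and assume that it succeeds.

**The linear system is exact.** Differentiating the Gaussian convolution gives Tweedie's formula:
$$\sigma^{-2}\,\mathbb E[X-X_\sigma\mid X_\sigma,Y]=\nabla\log p_{Y,\sigma}(X_\sigma)=\Psi^\top V_Y.$$
The predictor $H$ depends only on $X_\sigma$ and independent randomness, and $\mathbb E[e_{\widetilde Y}^\top\mid X,X_\sigma,H,Y]=e_Y^\top C$.

Let $\mathsf D_l=\mathrm{diag}\big((V_1)_l,\dots,(V_m)_l\big)$. The $m\times m$ blocks of $\Theta$ and $\Xi$ are
$$\Theta_{il}=\mathbb E\big[(\Psi\Psi^\top)_{il}\,He_Y^\top\big]\,C,\qquad \Xi_i=\sum_l\mathbb E\big[(\Psi\Psi^\top)_{il}\,He_Y^\top\big]\,\mathsf D_lC.$$
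Thus $\Xi=\Theta W$, where $W$ has blocks $W_l=C^{-1}\mathsf D_lC$. This holds whatever the accuracy of $H$.

**The system is well conditioned.** Conditioning on $X_\sigma$ gives $\Theta=\mathbb E[\Psi\Psi^\top\otimes H\widetilde\eta^\top]$. Let $\Theta^*=\mathbb E[\Psi\Psi^\top\otimes\widetilde\eta\widetilde\eta^\top]$. By Cauchy–Schwarz, $\|\Theta-\Theta^*\|\le\mathrm{poly}\cdot\sqrt{\epsilon_0}$.

Identify a vector in $\mathbb R^{km}$ with a matrix $Z\in\mathbb R^{m\times k}$. The quadratic form of $\Theta^*$ at $Z$ is $\mathbb E\|\Psi^\top Z^\top\widetilde\eta\|^2$. Write $(CZ)_y$ for row $y$ of $CZ$. By Assumption 2,
$$\mathbb E\|\Psi^\top Z^\top\widetilde\eta\|=\int\Big\|\sum_yp_{y,\sigma}\,\nabla\psi_\sigma^\top\,\pi_y(CZ)_y\Big\|\ \ge\ \lambda^2\max_y\|(CZ)_y\|\ \ge\ \frac{\lambda^2\|Z\|_F}{\kappa\sqrt m}.$$
Hence $\Theta^*\succeq\lambda^4(m\kappa^2)^{-1}I$. A suitable $\epsilon_0=1/\mathrm{poly}$ gives $\|\Theta^{-1}\|\le2m\kappa^2/\lambda^4$.

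With $n\ge\mathrm{poly}$ fresh samples, Chebyshev's inequality now gives $\|\hat W-W\|_F\le\mathrm{poly}/\sqrt n$ with probability at least $0.99$.

**The eigenvalues are separated.** Fix $y\ne y'$. Apply Assumption 2 with $v_y=-v_{y'}$ a unit vector and all other vectors zero. By Cauchy–Schwarz,
$$\lambda\le\mathrm{poly}\cdot\|p_{y,\sigma}-p_{y',\sigma}\|_1^{1/2}.$$
Adding Pinsker's inequality in both directions gives
$$\|p_{y,\sigma}-p_{y',\sigma}\|_1^2\le\Big\langle V_y-V_{y'},\ \int\psi_\sigma\,(p_{y,\sigma}-p_{y',\sigma})\Big\rangle\le\mathrm{poly}\cdot\|V_y-V_{y'}\|.$$
So $\|V_y-V_{y'}\|\ge1/\mathrm{poly}$. With probability at least $0.98$, we then have $\|\omega\|\le10\sqrt k$, and the numbers $\vartheta_y=\langle\omega,V_y\rangle$ are pairwise at least $\gamma=1/\mathrm{poly}$ apart.

**The eigenvectors are stable.** We have
$$C\Big(\sum_l\omega_l\hat W_l\Big)C^{-1}=\mathrm{diag}(\vartheta)+E,\qquad \iota:=\sum_{i,j}|E_{ij}|\le\mathrm{poly}/\sqrt n.$$
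Take $n=\mathrm{poly}/\epsilon^2$ large enough that $\iota\le\gamma\epsilon/8$. By Gershgorin's theorem, exactly one eigenvalue $\hat\vartheta_y$ lies within $\iota$ of $\vartheta_y$. It is real, because the spectrum is closed under conjugation.

Let $x$ be a corresponding left eigenvector of $\mathrm{diag}(\vartheta)+E$, scaled so that $\max_j|x_j|=1$. Then $x_j(\hat\vartheta_y-\vartheta_j)=(x^\top E)_j$, and so
$$\sum_{j\ne y}|x_j|\le2\iota/\gamma\le\epsilon/4.$$
We may therefore take $x_y=1$. The corresponding row of $\hat C$ is $x^\top C/\langle\mathbf 1,x\rangle$, which is within $\epsilon$ of $C_y$ in $\ell_1$. This proves part 1.

**Clean generators and labels.** Obtain $\hat C$ with accuracy $\epsilon'=\epsilon/\mathrm{poly}$, and run CertGAN again with accuracy $\epsilon'$. Let $\hat\eta(u)$ be the Euclidean projection of $\hat C^{-\top}H(u)$ onto $\Delta_m$. Since $\eta=C^{-\top}\widetilde\eta$,
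$$\mathbb E\|\hat\eta(X_\sigma)-\eta(X_\sigma)\|_1\le\mathrm{poly}\cdot\epsilon'.$$

Draw a point $u$ from the generator, and then a label from $\hat\eta(u)$. This pair is within $\mathrm{poly}\cdot\epsilon'$ of $(X_\sigma,Y)$ in total variation. Rejecting until the label equals $y$ takes $O(1/\lambda)$ trials in expectation, and multiplies the error by at most $2/\lambda$.

To correct a label, output $\arg\max_y\hat\eta_y(X_\sigma)\hat C_{y\widetilde Y}$. The Bayes rule maximizes $\eta_yC_{y\widetilde Y}$, so the excess error is at most
$$\mathbb E\sum_{y,j}\big|\hat\eta_y\hat C_{yj}-\eta_yC_{yj}\big|\le\mathrm{poly}\cdot\epsilon'.$$
The failure probabilities above sum to less than $0.1$. ∎

## D Proof of Theorem 3

If $\Sigma\succeq R_0^{-2}I$, then
$$d_{\rm TV}\big(N(\mu,\Sigma),N(\mu',\Sigma')\big)\le2R_0\|\mu-\mu'\|+2R_0^2\|\Sigma-\Sigma'\|_F. \tag{10}$$
This is trivial when $R_0^2\|\Sigma-\Sigma'\|_F>1/2$. Otherwise it follows from Pinsker's inequality, the formula for the Gaussian KL divergence, and the bound $x-\log(1+x)\le x^2$ for $|x|\le1/2$. In particular,
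$$\|p_{y,\sigma}-p_y\|_1\le4R_0^2\sigma^2\sqrt d.$$

For part 1, use Remark 1 and Theorem 1, with accuracy $\epsilon/2$ and $\sigma^2=\epsilon/(4R_0^2\sqrt d)$.

For part 2, Cauchy–Schwarz gives
$$\int|\ell|\,|p_{y,\sigma}-p_y|\le\mathrm{poly}(d,R_0)\,\sigma\,\|\ell\|$$
for every affine $\ell$ and $\sigma\le1$. So, for some $\sigma=1/\mathrm{poly}(d,m,R_0,1/\lambda)$, the densities $p_{y,\sigma}$ satisfy (4) with $\lambda/2$.

For the quadratic features of Remark 1, the $d$ coordinates of $\nabla\psi_\sigma(u)^\top v$ are affine in $u$. Each entry of $v$ appears among their coefficients, possibly doubled. Hence one of these affine functions has norm at least $\|v\|/\sqrt d$. Choose that coordinate for the longest $v_y$, and apply (4) to it. This gives Assumption 2 with $\lambda/(2\sqrt d)$.

Theorem 2 now yields $\|\hat C-C\|_\infty\le\epsilon/\mathrm{poly}$ from $\mathrm{poly}/\epsilon^2$ samples. With $\bar X=(1,X)$, the de-biasing identity of [9] reads
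$$\pi_y\,\mathbb E[\bar X\bar X^\top\mid Y=y]=\mathbb E\big[(C^{-1})_{\widetilde Yy}\,\bar X\bar X^\top\big].$$
Substitute $\hat C$ and average over $\mathrm{poly}/\epsilon^2$ samples. With probability at least $0.99$, this estimates all $m$ matrices to accuracy $\epsilon/\mathrm{poly}$. Since $\pi_y\ge\lambda$, we obtain $\pi_y$, $\mu_y$ and $\Sigma_y$ to accuracy $\epsilon/\mathrm{poly}$. The bound (10) completes the proof. ∎

## E Proof of Remark 2

**Part 1.** Suppose that some $\ell_y$ is nonzero. On almost every line, each nonzero $\ell_y$ remains nonzero, and each difference $\log p_y-\log p_{y'}$ with $y\neq y'$ is a nonconstant polynomial. Far along such a line, one term of $\sum_y\ell_yp_y$ dominates the others, so the sum is not identically zero. The left side of (4) is therefore a norm on a finite-dimensional space, and all such norms are equivalent.

**Part 2.** For an affine $\ell$, let $n_y(\ell)$ be its $L^2(P_y)$ norm. The bounds on $\mu_y$ and $\Sigma_y$ give
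$$\|\ell\|/(3R_0^2)\le n_y(\ell)\le2R_0\|\ell\|.$$
A Gaussian variable with $L^2$ norm $n>0$ has density at most $1/n$ on $[-n/2,n/2]$. Hence $P_y\big(|\ell|\le\theta n_y(\ell)/4\big)\le\theta/2$ for nonzero $\ell$.

Choose $y$ to maximize $\|\ell_y\|$. The integral of $|\ell_y|p_y$ over $\Omega_y$ is at least $\theta^2\|\ell_y\|/(24R_0^2)$. By Cauchy–Schwarz, the other classes together contribute at most $\theta^2\|\ell_y\|/(50R_0^2)$ on $\Omega_y$. Subtracting gives the claim.

**Part 3.** Write $\ell_y(x)=b_y+\langle v_y,x-\delta e_y\rangle$ and $f=\sum_y\ell_yp_y$. Normalize so that $\max_y\|\ell_y\|=1$. Then
$$e^{-\|z\|^2/2}\int e^{\langle z,x\rangle}f(x)\,dx=\sum_ye^{\delta z_y}\big(b_y+\langle v_y,z\rangle\big).$$
At $z=0$, the derivatives $\partial_y^2\partial_j$ (for $j\ne y$), $\partial_y^2$ and $\partial_y^3$ of the right side are
$$\delta^2v_{yj},\qquad \delta^2b_y+2\delta v_{yy},\qquad \delta^3b_y+3\delta^2v_{yy}.$$
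On the left side, these derivatives are integrals of $f$ against Hermite polynomials of degree at most three. By Cauchy–Schwarz, they are $O\big(\sqrt{m\|f\|_1}\big)$. Solving for the coefficients gives $1=O\big(m\delta^{-3}\sqrt{\|f\|_1}\big)$, which is the claim. ∎

## F Proof of Theorem 4

Index the two instances by $b\in\{0,3\}$. They share $m-1$ ordinary classes, with means $j/q$ and $3+j/q$ for $j=-q,\dots,q$. The remaining class, denoted $*$, has mean $b+1/(2q)$.

Instance $0$ has $2q+2$ means in $[-1,1]$, and instance $3$ has $2q+1$. All other means lie in $[2,4]$. This proves the claim about matchings.

Let $l_j$ be the Lagrange weights for evaluating at $1/2$ from the nodes $-q,\dots,q$. They sum to one. Moreover,
$$\prod_{i=-q}^q\big|\tfrac12-i\big|=\tfrac12\prod_{i=1}^q\big(i^2-\tfrac14\big)\le\tfrac12(q!)^2, \tag{11}$$
and so
$$|l_j|\le\frac{(q!)^2/2}{|\frac12-j|\,(q+j)!\,(q-j)!}\le1.$$

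For an ordinary class $y$, put $l^b_y=l_j$ if its mean is $b+j/q$ with $|j|\le q$, and $l^b_y=0$ otherwise. Let $\beta=4/(5(m-1))$. In instance $b$, the pair $(Y,\widetilde Y)$ takes the values
$$(y,y),\qquad (y,*),\qquad (*,*)$$
with respective probabilities
$$\beta,\qquad \beta(1-l^b_y)/4,\qquad \beta/4,$$
where $y$ ranges over the ordinary classes. These probabilities sum to one, and every class has weight at least $1/(5m)$.

Let $\gamma_y=(1-l^b_y)/4\in[0,1/2]$. Row $y$ of $C$ is $(e_y+\gamma_ye_*)/(1+\gamma_y)$, and row $y$ of $C^{-1}$ is $(1+\gamma_y)e_y-\gamma_ye_*$. Row $*$ of both matrices is $e_*$. Hence $C_{yy}\ge2/3$ and $\|C^{-1}\|_\infty\le2$.

The two noisy laws agree on every label except $*$. On that label, the joint density in instance $b$ is
$$\frac\beta4\sum_{y\ne*}p_y+\frac\beta4\Big(p^b_*-\sum_{y\ne*}l^b_y\,p_y\Big).$$
The first term is common to the two instances.

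To bound the second, take any measurable $f$ with $|f|\le1$, and let $n=2q+1$. The $n$-th derivative of $\mu\mapsto\mathbb Ef(\mu+G)$ is at most $\mathbb E|\mathrm{He}_n(G)|\le\sqrt{n!}$ in absolute value. The interpolation remainder formula and (11) give
$$\Big|\int f\,\Big(p^b_*-\sum_{y\ne*}l^b_y\,p_y\Big)\Big|\le\frac{\sqrt{n!}}{n!}\cdot\frac{(q!)^2}{2q^{\,n}}\le\frac1{\sqrt{n!}}.$$
So the two noisy laws are within $1/\sqrt{(2q+1)!}$ in total variation.

An estimator of the means with accuracy $1/3$ distinguishes the two instances. To succeed with probability $2/3$, it needs at least $\sqrt{(2q+1)!}/3=m^{\Omega(m)}$ samples. ∎
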